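# A Short Proof of the ε-Optimality of the *Discretized* Pursuit Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Discretized Pursuit Algorithm (DPA) is a Learning Automaton that moves its action probabilities, in fixed steps, towards the action with the best estimated reward. The early proofs of its ε-optimality took for granted that the optimal action stays ranked first *forever* after some time. Zhang, Oommen, Granmo and Jiao replaced them with an argument that combines a moderation theorem, a two-sample Hoeffding inequality, submartingale convergence and Regular functions. This paper needs none of these four tools. We exhibit one nonnegative supermartingale which can be below unity only when the optimal action is ranked first. A one-step estimate and Ville's inequality then give the "forever" property, and absorption follows by counting rewards. The proof covers any number of actions, keeps the resolution fixed, and assumes no independence between the estimates. It also shows that the error probability is exponentially small in the resolution.

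**Keywords:** *Learning Automata, Pursuit algorithms, DPA, ε-optimality, Supermartingales.*

## 1 Introduction

A Learning Automaton (LA) repeatedly chooses one of finitely many actions, and a random Environment answers with a reward or a penalty. The LA is ε-optimal if its learning parameter can be set so that, with probability as close to unity as desired, it settles on the action most likely to be rewarded.

Pursuit algorithms, introduced by Thathachar and Sastry [1], estimate every reward probability and shift probability towards the current leader. The Continuous Pursuit Algorithm (CPA) does this multiplicatively. The Discretized Pursuit Algorithm (DPA) of Oommen and Lanctôt [2] uses steps of a fixed size.

### 1.1 Problem Statement

**The Difficulty:** The estimates decide which actions are sampled, and the samples decide the estimates. Bounds for a sample of fixed size therefore do not apply directly.

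**Prior Proofs:** Martin and Tilak [3] found a gap in the classical analyses, including [2] and [4], and treated the CPA with a vanishing learning parameter. Zhang, Oommen, Granmo and Jiao [5] treated the DPA with a fixed resolution, and later studied its finite-time behavior [6].

**Aim of this Paper:** We give a short, self-contained proof of the main theorem of [5]. Apart from elementary conditioning, its only probabilistic tool is Ville's inequality [7], whose one-line proof is included.

**Borrowed Ideas:** Two observations come from [2]: small steps keep every action in play at first, and a correct ranking makes the optimal action's probability monotone. Martin and Tilak [3] use a lower bound on an action's probability to control an exponential moment of its selection count, a relative of the estimate in Theorem 2 below. Exponential supermartingales combined with Ville's inequality are standard for adaptively sampled means [8], [9]. Our contribution is to center such supermartingales at a common threshold, so that one calculation handles exploration, estimation and the permanence of the ranking. We are not aware of an earlier analysis of the DPA along these lines.

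## 2 Overview of the DPA

The notation follows [5]:

- $\alpha_1,\dots,\alpha_r$: the actions, with $r\ge2$.
- $d_i\in[0,1]$: the probability that $\alpha_i$ is rewarded when selected, whatever the past.
- $m$: the index of the optimal action. As in [5], it is unique. Ties are covered in Remark 2.
- $g=d_m-\max_{j\ne m}d_j>0$: the gap between the two best actions.
- $P(t)=[p_1(t),\dots,p_r(t)]$: the action probabilities at iteration $t$, with $p_i(1)=1/r$.
- $R(t)$: the response, which is $0$ for a reward and $1$ for a penalty.
- $u_i(t),v_i(t)$: the numbers of rewards and selections of $\alpha_i$ in the first $t$ iterations.
- $\hat d_i(t)=u_i(t)/v_i(t)$: the estimate of $d_i$, defined arbitrarily while $v_i(t)=0$.
- $\Delta=1/(rN)$: the step size, where the positive integer $N$ is the resolution.

At iteration $t=1,2,\dots$, the DPA draws an action from $P(t)$, observes $R(t)$, and updates the counts. It then picks an index $h$ maximizing $\hat d_h(t)$, with ties broken by any rule. After a penalty, $P(t+1)=P(t)$. After a reward,

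$$
p_j(t+1)=\max\{p_j(t)-\Delta,\,0\}\quad(j\ne h),\qquad p_h(t+1)=1-\sum_{j\ne h}p_j(t+1).
$$

We write $\mathcal F_t$ for the history through iteration $t$, so that $P(t)$ is determined by $\mathcal F_{t-1}$.

## 3 Previous Proofs of the DPA's ε-Optimality

Let $q(t)=\Pr\{\hat d_m(t)>\hat d_j(t)\text{ for all }j\ne m\}$. The result to be proved is the following.

**Theorem 1** *In every stationary Environment, and for every $\delta\in(0,1)$, there are finite $t_0$ and $N_0$ for which the DPA has the following properties.*

1. *$q(t)>1-\delta$ for all $N>N_0$ and all $t>t_0$.*
2. *$\Pr\{p_m(t)=1\text{ for all sufficiently large }t\}\to1$ as $N\to\infty$.*
3. *For each $N>N_0$ there is a finite $t_1$ such that $\Pr\{p_m(t)=1\text{ for all }t\ge t_1\}>1-\delta$.*

Parts 1 and 2 give the main theorem of [5] (Theorem 6 there). Part 3 gives the customary form of ε-optimality (Theorem 1 there), namely $\Pr\{p_m(t)>1-\varepsilon\}>1-\delta$ for all $\varepsilon>0$ and $t\ge t_1$. In that form the time must be allowed to depend on $N$, because $p_m(t)\le 1/r+t/N$ on every sample path.

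The classical proofs rely on the event

$$
\bar K(t_0)=\{\hat d_m(t)>\hat d_j(t)\text{ for all }j\ne m\text{ and all }t\ge t_0\}.
$$

As explained in [3], they bound the probability of a wrong ranking at each separate time, which does not show that $\bar K(t_0)$ is likely.

The proof in [5] avoids this event. It first quotes a theorem that all actions are sampled often, and then bounds $q(t)$ by Hoeffding's inequality. It next argues that $p_m(t)$ is eventually a submartingale, and finally bounds the absorption probability by a Subregular function.

## 4 The DPA's ε-Optimality: A Short Proof

We show directly that $\bar K(t_0)$ is likely. While every action has substantial probability, the mean of a certain supermartingale decays geometrically. A nonnegative supermartingale with a small mean is unlikely ever to reach unity, however the actions are chosen afterwards. As long as it stays below unity, every reward moves the DPA towards $\alpha_m$.

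In Sections 4.1–4.3, $t_0\ge1$ and $N\ge2t_0$ are arbitrary integers.

### 4.1 The Initial Iterations

No update lowers an action probability by more than $\Delta$. Hence, on every sample path,

$$
p_i(t)\ \ge\ \frac1r-t_0\Delta\ \ge\ \frac1{2r}\qquad\text{for all } i \text{ and all } t\le t_0. \tag{1}
$$

### 4.2 The Key Condition $\bar K(t_0)$ Holds with High Probability

Ville's inequality [7] states that a nonnegative supermartingale $\{Y(t)\}_{t\ge t_0}$ satisfies

$$
\Pr\{Y(t)\ge1\text{ for some }t\ge t_0\}\le E[Y(t_0)]. \tag{2}
$$

Indeed, if $\tau$ is the first such time, then $\Pr\{\tau\le n\}\le E[Y(\min\{\tau,n\})]\le E[Y(t_0)]$ for every $n\ge t_0$.

**Theorem 2** *Let $\beta(t_0)=r\,e^{-g^2t_0/(32r)}$. Then $\Pr\{\bar K(t_0)\}\ge1-\beta(t_0)$.*

**Proof:** Put $\eta=g/4$, and let $\theta=d_m-2\eta$ be the midpoint of the two highest reward probabilities. Put $s_m=-1$, and $s_j=1$ for $j\ne m$, so that $s_i(d_i-\theta)\le-2\eta$ for every $i$. Define

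$$
W_i(t)=\exp\big\{\eta s_i\big(u_i(t)-\theta v_i(t)\big)\big\},\qquad W(t)=\sum_{i=1}^rW_i(t).
$$

If $W(t)<1$, every exponent is negative. This forces every $v_i(t)$ to be positive, and gives $\hat d_m(t)>\theta>\hat d_j(t)$ for all $j\ne m$. Thus $\bar K(t_0)$ holds unless $W(t)\ge1$ for some $t\ge t_0$.

Iteration $t$ leaves $W_i$ unchanged unless $\alpha_i$ is selected. In that case $W_i$ is multiplied by $e^X$, where $X=\eta s_i(1-R(t)-\theta)$. We have $|X|\le\eta$, and given the past and the selection, $X$ has mean $\eta s_i(d_i-\theta)\le-2\eta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional mean of $e^X$ is at most $1-\eta^2$. Therefore

$$
E[W_i(t)\mid\mathcal F_{t-1}]\ \le\ \big(1-\eta^2p_i(t)\big)\,W_i(t-1). \tag{3}
$$

In particular, $W$ is a nonnegative supermartingale. Since $W_i(0)=1$, Eqs. (1) and (3) give

$$
E[W(t_0)]\le r\Big(1-\frac{\eta^2}{2r}\Big)^{t_0}\le\beta(t_0).
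$$

Applying Eq. (2) to $W$ completes the proof. ∎

### 4.3 Absorption under $\bar K(t_0)$

**Theorem 3** *For every integer $k\ge1$,*

$$
\Pr\{p_m(t)=1\text{ for all }t\ge t_0+rNk\}\ \ge\ 1-\beta(t_0)-rN\Big(1-\frac{d_m}{2r}\Big)^k. \tag{4}
$$

**Proof:** On $\bar K(t_0)$ we have $h=m$ from iteration $t_0$ onwards. From then on, no $p_j$ with $j\ne m$ increases, and every reward lowers each of them by $\Delta$ or to zero. Hence $p_m$ stays at least $1/(2r)$, by Eq. (1), and it equals $1$ permanently after $rN=1/\Delta$ rewards.

Call iteration $t$ *wasted* if $p_m(t)\ge1/(2r)$ and the response is a penalty. Given any history $\mathcal F_{t-1}$, this has probability at most $1-d_m/(2r)$. Take $rN$ consecutive blocks of $k$ iterations, beginning at $t_0$. By successive conditioning and the union bound, the probability that some block is entirely wasted is at most $rN(1-d_m/(2r))^k$.

If no block is entirely wasted and $\bar K(t_0)$ holds, then every block contains a reward. Together with Theorem 2, this gives Eq. (4). ∎

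### 4.4 $\Pr\{p_m(\infty)=1\}\to1$ under the DPA

**Proof of Theorem 1:** Choose $t_0$ with $\beta(t_0)<\delta$, and put $N_0=2t_0$. Part 1 follows from Theorem 2, because $q(t)\ge\Pr\{\bar K(t_0)\}$ for $t\ge t_0$.

Since $d_m\ge g>0$, the last term of Eq. (4) vanishes as $k\to\infty$. Part 3 follows with $t_1=t_0+rNk$ and $k$ large.

Finally, for any $N\ge2$, use Eq. (4) with $\lfloor N/2\rfloor$ in place of $t_0$ and let $k\to\infty$. This yields

$$
\Pr\{p_m(t)=1\text{ for all sufficiently large }t\}\ \ge\ 1-r\exp\Big(-\frac{g^2\lfloor N/2\rfloor}{32r}\Big),
$$

which proves Part 2. ∎

**Remark 1 (Explicit values):** All the claims hold with $N_0=2t_0$ and $t_1=t_0+rNk$, for any integers

$$
t_0>\frac{32r}{g^2}\ln\frac{2r}{\delta},\qquad k\ge\frac{2r}{d_m}\ln\frac{2rN}{\delta}.
$$

**Remark 2 (Other conventions):** The same proof covers the usual variations of the setting.

- *Preliminary trials.* If the counts include a fixed number of initial trials of each action, the bound on the mean of $e^X$ gives $E[W_i(0)]\le1$, which suffices.
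- *Other initial vectors.* If the smallest entry of $P(1)$ is $a>0$, require $N\ge2t_0/(ra)$ and replace $1/(2r)$ by $a/2$ throughout. Then $\beta(t_0)$ becomes $re^{-ag^2t_0/32}$.
- *Absorbing barriers.* Freezing $P(t)$ when it reaches a unit vector changes nothing. Eqs. (1) and (3) still hold, and on $\bar K(t_0)$ the only reachable unit vector has $p_m=1$.
- *Several optimal actions.* Suppose that they form a proper subset $S$ of the actions. Measure $g$ from the best action outside $S$, put $s_i=-1$ exactly on $S$, and replace $p_m$ by $\sum_{i\in S}p_i$ and "$j\ne m$" by "$j\notin S$". The proof then shows, with the same bounds, that the actions of $S$ stay ranked above all others and that their total probability reaches unity.

## 5 The Difference between the Submartingale and Supermartingale Proofs

The proof in [5] follows $p_m(t)$, whose drift depends on whether the current ranking is correct. The ranking must therefore be analyzed separately and then fed into the drift. To do so, [5] treats the estimates as independent (its Eq. (4)), applies Hoeffding's inequality conditionally on an adaptively determined sample size (its Eq. (11)), and uses the unconditional probability $q(t)$ inside a conditional expectation (its Eq. (32)). The present proof needs none of these steps, since Eq. (3) holds after *every* history, whether or not the ranking is correct.

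Section 5 of [5] sets the monotonicity approach aside because one cannot guarantee $q(t)=1$ after a finite time. That approach, however, only needs $\bar K(t_0)$ to be likely, and Theorem 2 supplies this.

Martin and Tilak [3] also aim at a permanently correct ranking, but they sum the error probabilities over time. Their sum converges only if sampling persists, which is why their learning parameter must vanish. Here, an action that is no longer sampled simply keeps its value of $W_i$.

For this reason the proof also applies to the CPA with a *constant* parameter $\lambda$. There the update is $P(t+1)=(1-\lambda)P(t)+\lambda e_h$, where $e_h$ is the $h$-th unit vector, and it is made either after rewards or at every iteration. If $0<\lambda\le1/(2t_0)$, then $p_i(t)\ge(1-\lambda)^{t_0}/r\ge1/(2r)$ for $t\le t_0$, so Theorem 2 holds unchanged. On $\bar K(t_0)$, from time $t_0$ onwards, $1-p_m$ never increases and is multiplied by $1-\lambda$ at each reward. The argument of Theorem 3, with any number of blocks and $k\to\infty$, shows that on this event there are almost surely infinitely many rewards. Hence $\Pr\{p_m(t)\to1\}\ge1-\beta(t_0)$.

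## 6 Conclusions

The ε-optimality of the DPA rests on one inequality, Eq. (3). During the initial iterations it makes the mean of $W$ small, and afterwards it makes $W$ unlikely to reach unity again. The optimal action then stays ranked first, and $rN$ rewards complete the absorption. The same argument gives explicit bounds on the resolution and the absorption time, and it covers the CPA with a constant learning parameter. We have not tried to optimize the constants.
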